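\documentclass[12pt]{article}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remarks}{Remarks}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\vskip 5mm\noindent #1\par\nobreak\vskip 2mm}
\newcommand{\entry}{\par\vskip 3mm\noindent}

\begin{document}

\noindent A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR THE LS ESTIMATOR
IN SIMPLE LINEAR EV REGRESSION MODELS

\vskip 5mm
\noindent Key Words: errors in variables; least squares; asymptotic
normality; inversion in a sphere.

\vskip 3mm
\noindent 2020 MR Subject Classification: Primary 62F12, Secondary 60F05.
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{ABSTRACT}

We give a short, self-contained proof of the theorem of Miao, Yang and Shen
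that the least squares (LS) slope in a simple errors-in-variables (EV) model
is asymptotically normal. The distance formula for inversion in a sphere and
one application of Markov's inequality replace the expansion of the
estimator and the separate estimates of its terms. Second moments suffice.
We also recover the limit theorem for the intercept and examine when the
growth condition on the design is necessary.

\head{1. INTRODUCTION}

In the simple linear EV model one observes
\begin{equation}\label{model}
\eta_i=\theta+\beta x_i+\varepsilon_i,\qquad \xi_i=x_i+\delta_i,
\qquad 1\le i\le n,
\end{equation}
where the numbers $\theta,\beta,x_1,x_2,\dots$ are unknown and
$\varepsilon_i,\delta_i$ are random errors. Eliminating $x_i$ gives
\begin{equation}\label{reg}
\eta_i=\theta+\beta\xi_i+\nu_i,\qquad \nu_i=\varepsilon_i-\beta\delta_i.
\end{equation}
With a bar denoting the average over $1\le i\le n$, the LS estimators are
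\begin{equation}\label{ls}
\hat\beta_n=\frac{\sum_{i=1}^n(\xi_i-\bar\xi_n)(\eta_i-\bar\eta_n)}
{\sum_{i=1}^n(\xi_i-\bar\xi_n)^2},\qquad
\hat\theta_n=\bar\eta_n-\hat\beta_n\bar\xi_n .
\end{equation}
We set $\hat\beta_n=0$ if the denominator vanishes; any other convention
would do. The behaviour of the estimators is governed by
$S_n=\sum_{i=1}^n(x_i-\bar x_n)^2$.

Liu and Chen (2005) showed that $\hat\beta_n$ is consistent exactly when
$S_n/n\to\infty$. Miao, Yang and Shen (2007) proved its asymptotic
normality when $n/\sqrt{S_n}\to0$, no single design point dominates $S_n$,
and the errors have a moment of order greater than two. Miao, Wang and Zhao
(2011) returned to the model under weaker conditions, and Zhang, Liu, Yu and
Hu (2020) treated dependent errors. For other limit theorems in EV models,
see Gleser, Carroll and Gallo (1987) and Martsynyuk (2007).

The proof of Miao, Yang and Shen splits the numerator of $\hat\beta_n-\beta$
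into three sums. Two lemmas dispose of two of the sums, a third expands and
controls the denominator, and a fourth verifies Lindeberg's condition for the
remaining sum. We keep the fraction whole. The vector of LS weights is the
image of the centered regressor under the inversion $v\mapsto v/\|v\|^2$, and
there is an exact formula for the effect of inversion on distances. It tells
us at once how far the measurement errors move the weights.

The ingredients are classical. The inversion formula belongs to elementary
geometry, and it is the one-column counterpart of the perturbation bounds for
pseudo-inverses of Wedin (1973). Lemma \ref{clt} is the central limit theorem
for weighted sums (Eicker (1963); H\'ajek and \v Sid\'ak (1967)), for which we
include the usual argument by characteristic functions. The contribution of
this note is the use of inversion to reduce the EV theorem to that lemma in
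one step. We have not seen this reduction elsewhere, although our detailed
comparison is with the 2007 proof only. We claim no priority for the weaker
moment assumption.

\head{2. THE CENTRAL LIMIT THEOREM FOR THE SLOPE $\beta$}

Throughout, we work with (\ref{model}) under the assumptions
\[
\textbf{(C):}\quad
\begin{cases}
(\varepsilon_i,\delta_i),\ i\ge1,\text{ are i.i.d.},\quad
\ee\varepsilon_1=\ee\delta_1=0;\\
\sigma_1^2=\ee\delta_1^2<\infty,\quad \ee\varepsilon_1^2<\infty,\quad
\sigma^2=\operatorname{Var}(\varepsilon_1-\beta\delta_1)>0.
\end{cases}
\]
The two errors in a pair may be dependent. The condition $\sigma>0$ is
implicit in the original statement, which divides by $\sigma$.

No central limit theorem will be quoted. We use two facts about
characteristic functions (Feller (1971), Chapter XV). A variable with mean
$0$ and variance $1$ has characteristic function $1-s^2/2+o(s^2)$ as $s\to0$.
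Pointwise convergence of characteristic functions to $e^{-t^2/2}$ implies
convergence in distribution to $N(0,1)$.

\begin{lem}\label{clt}
If real constants $a_{ni}$ satisfy $\sum_{i=1}^n a_{ni}^2=1$ and
$\max_{i\le n}|a_{ni}|\to0$, then
$\sum_{i=1}^n a_{ni}\nu_i\xrightarrow{d}N(0,\sigma^2)$.
\end{lem}

\begin{proof}
Write the characteristic function of $\nu_1/\sigma$ as
$\varphi(s)=e^{-s^2/2}+s^2h(s)$, where $h(s)\to h(0)=0$ as $s\to0$. For
complex numbers of modulus at most $1$, telescoping gives
$|\prod z_i-\prod w_i|\le\sum|z_i-w_i|$. Hence, for each real $t$,
\[
\Big|\prod_{i=1}^n\varphi(ta_{ni})-e^{-t^2/2}\Big|
\le\sum_{i=1}^n t^2a_{ni}^2|h(ta_{ni})|
\le t^2\max_{i\le n}|h(ta_{ni})|\to0.\qedhere
\]
\end{proof}

\begin{thm}\label{slope}
Assume {\rm(C)},
\begin{equation}\label{growth}
\frac{n}{\sqrt{S_n}}\to0,
\end{equation}
and
\begin{equation}\label{noether}
\max_{1\le i\le n}\frac{|x_i-\bar x_n|}{\sqrt{S_n}}\to0.
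\end{equation}
Then
\begin{equation}\label{limit}
\frac{\sqrt{S_n}}{\sigma}\,(\hat\beta_n-\beta)\xrightarrow{d}N(0,1).
\end{equation}
\end{thm}

\begin{remarks}
This is Theorem 1 of Miao, Yang and Shen (2007), without their hypothesis
that the errors have moments of order $2+\alpha$. The two design conditions
have separate roles: (\ref{growth}) makes the estimator close to a weighted
sum, and (\ref{noether}) makes that sum asymptotically normal.
\end{remarks}

\begin{proof}
In Euclidean $\mathbb{R}^n$, let $u=(x_i-\bar x_n)_i$,
$v=(\xi_i-\bar\xi_n)_i$, $\delta=(\delta_i)_i$ and $\nu=(\nu_i)_i$. Then
$\|u\|=\sqrt{S_n}$, and $\|v-u\|\le\|\delta\|$ because centering does not
increase the norm. By (\ref{noether}) and Lemma \ref{clt},
\begin{equation}\label{Z}
Z_n:=\frac{\ip{u}{\nu}}{\|u\|}\xrightarrow{d}N(0,\sigma^2).
\end{equation}
When $u,v\ne0$ we have
\begin{equation}\label{inv}
\hat\beta_n-\beta=\frac{\ip{v}{\nu}}{\|v\|^2},\qquad
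\left\|\frac{v}{\|v\|^2}-\frac{u}{\|u\|^2}\right\|
=\frac{\|v-u\|}{\|u\|\,\|v\|}.
\end{equation}
The first identity is (\ref{reg}) substituted into (\ref{ls}). The second is
the inversion formula: both sides have square
$\|u\|^{-2}+\|v\|^{-2}-2\ip{u}{v}\|u\|^{-2}\|v\|^{-2}$.

Fix $r>0$ and take $n$ so large that $\sqrt{S_n}\ge4r$. By Markov's
inequality, the event
\[
\|\delta\|^2+\|\nu\|^2\le r\sqrt{S_n}
\]
fails with probability at most $n(\sigma_1^2+\sigma^2)/(r\sqrt{S_n})$, which
tends to $0$ by (\ref{growth}). On this event $\|\delta\|\le\sqrt{S_n}/2$, so
$\|v\|\ge\sqrt{S_n}/2$, and (\ref{inv}) and the Cauchy--Schwarz inequality
give
\[
\big|\sqrt{S_n}(\hat\beta_n-\beta)-Z_n\big|
\le\frac{\|\delta\|\,\|\nu\|}{\|v\|}
\le\frac{\|\delta\|^2+\|\nu\|^2}{\sqrt{S_n}}\le r.
\]
Thus $\sqrt{S_n}(\hat\beta_n-\beta)-Z_n\to0$ in probability, and
(\ref{limit}) follows from (\ref{Z}).
\end{proof}

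\head{3. THE CENTRAL LIMIT THEOREM FOR THE INTERCEPT $\theta$}

The companion result, Theorem 3 of Miao, Yang and Shen (2007), now also holds
with second moments only. We deduce it from the slope theorem essentially as
they do.

\begin{thm}\label{intercept}
If the hypotheses of Theorem \ref{slope} hold and $n\bar x_n^2/S_n\to0$, then
\[
\frac{\sqrt n}{\sigma}\,(\hat\theta_n-\theta)\xrightarrow{d}N(0,1).
\]
\end{thm}

\begin{remarks}
The extra hypothesis is their condition $S_n/(n\bar x_n^2)\to\infty$, written
so as to allow $\bar x_n=0$.
\end{remarks}

\begin{proof}
Averaging (\ref{reg}) and using (\ref{ls}), we get
\[
\sqrt n(\hat\theta_n-\theta)=\sqrt n\,\bar\nu_n
-\sqrt{S_n}(\hat\beta_n-\beta)\cdot\sqrt{n/S_n}\;\bar\xi_n .
\]
The first term tends in distribution to $N(0,\sigma^2)$, by Lemma \ref{clt}
with $a_{ni}=n^{-1/2}$. In the product, the first factor is bounded in
probability by Theorem \ref{slope}, and the second has mean square
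$(n\bar x_n^2+\sigma_1^2)/S_n\to0$. So the product tends to $0$ in
probability.
\end{proof}

\head{4. FURTHER DISCUSSIONS}

Nothing in this section is needed for the proofs above.

The proof of Theorem \ref{slope} gives the finite-sample bound
\[
\pp\Big(\big|\sqrt{S_n}(\hat\beta_n-\beta)-Z_n\big|>r\Big)
\le\frac{\sum_{i=1}^n\ee(\delta_i^2+\nu_i^2)}{r\sqrt{S_n}},
\qquad 0<r\le\frac{\sqrt{S_n}}4 .
\]
Its derivation uses neither independence nor identical distribution. Under
(\ref{growth}), therefore, for any errors with uniformly bounded second
moments, $\sqrt{S_n}(\hat\beta_n-\beta)$ converges in distribution if and
only if $Z_n$ does, and the limits agree.

Miao, Yang and Shen describe (\ref{growth}) as necessary in a certain sense.
Their argument shows that it is necessary for an intermediate step, namely
$\|\delta\|^2/\sqrt{S_n}\to0$ in probability. For the conclusion
(\ref{limit}) itself, the relevant quantity is
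\[
c=\ee(\delta_1\nu_1)=\operatorname{Cov}(\delta_1,\varepsilon_1)
-\beta\sigma_1^2 .
\]

\begin{prop}
Assume {\rm(C)} and {\rm(\ref{noether})}. If $c\ne0$, then
{\rm(\ref{limit})} implies {\rm(\ref{growth})}. If $c=0$, this implication
can fail.
\end{prop}

\begin{proof}
Since $v_i=u_i+\delta_i-\bar\delta_n$,
\[
\frac{\ip{v}{\nu}}{\sqrt{S_n}}=Z_n+\frac{n}{\sqrt{S_n}}\,C_n,\qquad
C_n=\frac1n\sum_{i=1}^n\delta_i\nu_i-\bar\delta_n\bar\nu_n ,
\]
and $C_n\to c$ in probability by the law of large numbers. Suppose that $c>0$
and that $n/\sqrt{S_n}\ge b>0$ along a subsequence. For those $n$, the event
$\{C_n\ge c/2,\ Z_n>-bc/2\}$ forces $\ip{v}{\nu}>0$, and hence
$\hat\beta_n>\beta$. By (\ref{Z}), which does not use (\ref{growth}), the
probability of this event has a limit greater than $1/2$. This contradicts
(\ref{limit}). The case $c<0$ is symmetric.

For the second assertion, let $\beta=0$ and $x_i=\sqrt i$, and let all the
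$\varepsilon_i,\delta_i$ be independent $N(0,1)$ variables. Then $c=0$,
$\sigma=1$ and $S_n\sim n^2/18$, so (\ref{noether}) holds and (\ref{growth})
fails. For $n\ge2$ the vector $v$ is almost surely nonzero and is independent
of $\nu$. Hence $\|v\|(\hat\beta_n-\beta)=\ip{v}{\nu}/\|v\|$ is exactly
$N(0,1)$. Also $\big|\|v\|/\sqrt{S_n}-1\big|\le\|\delta\|/\sqrt{S_n}$, and the
right side has mean square $n/S_n\to0$. So (\ref{limit}) holds.
\end{proof}

\head{BIBLIOGRAPHY}

\entry Eicker, F. (1963). Central limit theorems for families of sequences of
random variables. {\it Ann. Math. Statist.}, {\bf 34}, 439--446.

\entry Feller, W. (1971). {\it An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed. Wiley, New York.

\entry Gleser, L.J., Carroll, R.J. and Gallo, P.P. (1987). The limiting
distribution of least squares in an errors-in-variables regression model.
{\it Ann. Statist.}, {\bf 15}, 220--233.

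\entry H\'ajek, J. and \v Sid\'ak, Z. (1967). {\it Theory of Rank Tests.}
Academic Press, New York.

\entry Liu, J.X. and Chen, X.R. (2005). Consistency of LS estimator in simple
linear EV regression models. {\it Acta Math. Sci. Ser. B}, {\bf 25}, 50--58.

\entry Martsynyuk, Yu.V. (2007). New multivariate central limit theorems in
linear structural and functional error-in-variables models. {\it Electron. J.
Stat.}, {\bf 1}, 347--380.

\entry Miao, Y., Wang, K. and Zhao, F. (2011). Some limit behaviors for the
LS estimator in simple linear EV regression models. {\it Statist. Probab.
Lett.}, {\bf 81}, 92--102.

\entry Miao, Y., Yang, G. and Shen, L. (2007). The central limit theorem for
LS estimator in simple linear EV regression models. arXiv:math/0701162.

\entry Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses.
{\it BIT}, {\bf 13}, 217--232.

\entry Zhang, Y., Liu, X., Yu, Y. and Hu, H. (2020). Asymptotic normality and
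mean consistency of LS estimators in the errors-in-variables model with
dependent errors. {\it Open Math.}, {\bf 18}, doi:10.1515/math-2020-0052.

\end{document}
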